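\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{proposition}{Proposition}
\newtheorem*{claim}{Printed Claim}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Convergence Proof for Structured Block-Term Tensor Decomposition in Hyperspectral Unmixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
GradPAPA is an extrapolated alternating gradient projection algorithm of Ding, Fu, and Zhao for hyperspectral unmixing. Its main guarantee says that the best of the first $t$ iterates is $\mathcal{O}(1/\sqrt t)$-stationary. This work gives a short, self-contained proof of that rate. The proof completes one square and then applies the triangle inequality to the whole sequence of steps. The same computation covers both factors, the nuclear norm and rank constraints, and the nonconvex total variation regularizer. The printed guarantee has to be corrected, because it is false as stated: its constant is too small, and its hypotheses allow cycles of nonstationary points. We prove the rate with a new explicit constant, under one added inequality on the parameters. Counterexamples show that the restrictions this inequality imposes cannot be dropped.
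\end{abstract}

\section{Introduction}

A pixel of a hyperspectral image usually records several materials at once. {\it Hyperspectral unmixing} (HU) seeks the spectra of these materials (the endmembers) and their proportions (the abundances). When each abundance map has low rank, the image follows the {\sf LL1} block-term tensor model, whose identifiability was established by De Lathauwer \cite{DL}. Ding, Fu, and Zhao \cite{DFZ} fit this model by a constrained two-factor method called GradPAPA. They quote the identifiability theorem from \cite{DL}. Their own main result, and our subject, is the convergence rate in \cite[Proposition 1]{DFZ}.

Such rates are usually proved by bounding the steps by the decrease of the objective, and the stationarity residual by the steps \cite{ABS,PALM}. Xu and Yin \cite{XY13,XY17} carried this out for extrapolated block updates. The proof in \cite{DFZ} combines their descent lemma with a counting argument of Shao {\it et al.} \cite{Shao}. The simplest alternative we know that allows nonconvex constraints is the TITAN analysis of Hien, Phan, and Gillis \cite{TITAN}. For convex constraints, see also \cite{WWM,HLG}. We keep the classical two-part plan and shorten its execution.

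\smallskip\noindent
{\bf Contributions}:

\noindent
$\bullet$ {\bf One Computation for All Cases.}
We sum an exact completed square over the iterations, and only then compare the extrapolations with the steps. The proof needs no imported descent lemma, no tuned Young inequality, and no Lyapunov function. Convexity of a constraint set enters through a single coefficient, equal to $0$ or $1$.

\noindent
$\bullet$ {\bf A Corrected Statement.}
The printed statement is false, so we do not prove it verbatim. We keep its algorithm, objective, constraints, stationarity measure, and rate. We replace its constant and add the parameter condition \eqref{eq:kappa}. For the nuclear norm version, with the step sizes recommended in \cite{DFZ} and the gradient used in the proof given there, the added condition holds automatically.

\noindent
$\bullet$ {\bf Counterexamples.}
We show that the printed rate can fail because of long steps, large extrapolation, the rank constraint, or the way the regularizer is differentiated. These are the four effects that \eqref{eq:kappa} accounts for.

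\smallskip\noindent
{\bf Notation.}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Frobenius inner product and norm, also on pairs of matrices. The largest singular value is $\sigma_{\max}$, and $\preceq$ is the order on self-adjoint operators. The set of points of $\X$ nearest to $x$ is ${\sf Proj}_{\X}(x)$.

\section{Preliminary}

\subsection{{\sf LL1}-Based HU}
Let $\bm Y\in\mathbb R^{K\times IJ}$ be the data. The unknown is $\bm Z=(\bm C,\bm S)$, with $\bm C\in\mathbb R^{K\times R}$ and $\bm S\in\mathbb R^{R\times IJ}$. Row $r$ of $\bm S$ is $\bm s_r^\top$, and $\bm S_r$ is this row reshaped into an $I\times J$ map. The objective is
\[
\J(\bm Z)=\frac12\|\bm Y-\bm C\bm S\|^2+\sum_{r=1}^R\theta_r\sum_{\bm H}\sum_j f([\bm H\bm s_r]_j),
\qquad f(u)=(u^2+\varepsilon)^{q/2},
\]
where $\theta_r\ge0$, $\varepsilon>0$, and $0<q\le1$. The second term is a smoothed total variation (TV). In it, $\bm H$ runs over the horizontal and vertical circular difference matrices, so $\sigma_{\max}(\bm H)\le2$. The constraint sets are
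\[
\X_1=\{\bm C\ge\bm0\},\qquad
\X_2=\{\bm S\ge\bm0:\ \bm1^\top\bm S=\bm1^\top,\ \bm S_r\in\mathcal A\text{ for all }r\}.
\]
Here $\mathcal A$ is either $\{\|\bm S_r\|_*\le\widetilde L\}$ (the NN version) or $\{\operatorname{rank}\bm S_r\le L\}$ (the LR version). Both sets are closed. The optimal value is $\J^\star\ge0$.

\begin{Def}
The stationarity residual of a feasible $\bm Z$ is $\res(\bm Z)=\operatorname{dist}(\bm0,\nabla\J(\bm Z)+N(\bm Z))$. Here $N(\bm Z)$ is the subdifferential of the indicator function of $\X_1\times\X_2$, that is, the set of $\bm N$ with $\ip{\bm N}{\bm Z'-\bm Z}\le o(\|\bm Z'-\bm Z\|)$ as feasible $\bm Z'\to\bm Z$.
\end{Def}
This is the Fr\'echet normal cone. Our upper bounds therefore also hold for the larger limiting and Clarke cones. The counterexamples are valid for all three.

\subsection{The GradPAPA Iteration}
To treat both factors together, set
\[
x_1=\bm C,\quad x_2=\bm S,\quad h_1^{(t)}=\J(\cdot,\bm S^{(t)}),\quad h_2^{(t)}=\J(\bm C^{(t+1)},\cdot).
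\]
The steps and the extrapolations are
\[
d_i^{(t)}=x_i^{(t+1)}-x_i^{(t)},\qquad e_i^{(t)}=\mu_i^{(t)}d_i^{(t-1)},\qquad e_i^{(0)}=0,
\]
with weights $\mu_i^{(t)}\ge0$ indexed as in \cite[Appendix B]{DFZ}. Starting from a feasible $\bm Z^{(0)}$, iteration $t$ computes
\begin{equation}\label{eq:alg}
x_i^{(t+1)}\in{\sf Proj}_{\X_i}\big(x_i^{(t)}+e_i^{(t)}-\alpha_i^{(t)}G_i^{(t)}\big),\qquad i=1,2.
\end{equation}
As in \cite[Proposition 1]{DFZ}, the projections are exact. The step sizes $\alpha_1,\alpha_2$ are called $\alpha,\beta$ there.

To specify $G_i^{(t)}$, put $w(u)=q(u^2+\varepsilon)^{q/2-1}$ and $\bm T_{r,\bm H}^{(t)}=\theta_r\bm H^\top\operatorname{Diag}(w(\bm H\bm s_r^{(t)}))\bm H$. Define self-adjoint operators $Q_i^{(t)}$ by
\[
\ip{\bm V}{Q_1^{(t)}\bm V}=\|\bm V\bm S^{(t)}\|^2,\qquad
\ip{\bm V}{Q_2^{(t)}\bm V}=\|\bm C^{(t+1)}\bm V\|^2+\sum_{r,\bm H}\bm v_r^\top\bm T_{r,\bm H}^{(t)}\bm v_r,
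\]
where $\bm v_r^\top$ is row $r$ of $\bm V$. Then $0\preceq Q_i^{(t)}\preceq L_i^{(t)}\mathrm{Id}$, where
\[
L_1^{(t)}=\sigma_{\max}^2(\bm S^{(t)}),\qquad
L_2^{(t)}=\sigma_{\max}^2(\bm C^{(t+1)})+\sum_{\bm H}\max_r\sigma_{\max}(\bm T_{r,\bm H}^{(t)})
\]
are the constants $L_{\bm C}^{(t)}$ and $L_{\bm S}^{(t)}$ of \cite{DFZ}. The gradient at the extrapolated point can be read in two ways. Omitting indices, they are
\[
\text{(F)}\quad G=\nabla h(x)+Qe,\qquad\qquad\text{(E)}\quad G=\nabla h(x+e).
\]
Rule (F) freezes the TV weights at $\bm S^{(t)}$. It differentiates the majorizer to which \cite[Appendix B]{DFZ} applies the descent lemma. Rule (E) is the exact gradient. The rules agree for $i=1$, and for both blocks when there is no TV term. We treat both.

\subsection{Challenges in the Existing Analyses}
Write $\J_0=\J(\bm Z^{(0)})$. In our notation, \cite[Proposition 1]{DFZ} reads as follows.

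\begin{claim}
Let the step sizes be bounded above and away from zero. Suppose that, for $i=1,2$ and all $t$,
\begin{equation}\label{eq:printed}
c_{2i}L_i^{(t)}\le\frac1{\alpha_i^{(t)}}\le c_{2i-1}L_i^{(t)},\qquad
\mu_i^{(t)}\le\tau_i\sqrt{\frac{c_{2i-1}L_i^{(t-1)}}{c_{2i}L_i^{(t)}}}\le\bar\mu_i,\qquad\tau_i<1.
\end{equation}
Then $\min_{0\le t'\le t}\res(\bm Z^{(t'+1)})\le C_1\sqrt{4(\J_0-\J^\star)/(C_2t)}$, where
\[
C_1=\max\{\bar\mu_1,\bar\mu_2,1\}\max_i\Big\{(c_{2i-1}+1)\sup_t\alpha_i^{(t)}\Big\},\qquad
C_2=\min_i\frac{1-\tau_i^2}{\sup_t\alpha_i^{(t)}}.
\]
\end{claim}

\noindent
$\bullet$ {\bf Comparing Consecutive Steps.}
The analyses in \cite{DFZ,XY17,TITAN} bound the decrease in each update from below by $a_t\|d^{(t)}\|^2-b_t\|d^{(t-1)}\|^2$, and then match $b_{t+1}$ against $a_t$. In \cite[Lemma 2.1 and Remark 2.2]{XY17}, convex and nonconvex blocks get separate estimates. In \cite[Theorem 3]{TITAN}, there are two cases and a Young inequality with a free parameter, and the extrapolation must then be fitted to an abstract inertial operator. Our proof skips this intermediate form.

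\noindent
$\bullet$ {\bf Gaps in the Printed Proof.}
The step size ratios $c_1,\dots,c_4$ are reused in \cite{DFZ} as the coefficients of the descent lemma, which are different numbers in \cite{XY17}. The constant $C_1$ contains step sizes where their reciprocals are needed. Finally, the $\bm C$-gradient is estimated at $(\bm C^{(t+1)},\bm S^{(t)})$, whereas the residual concerns $\bm Z^{(t+1)}$.

\section{Convergence of Structured {\sf LL1} Decomposition}

\subsection{Proposed Approach}
Let $M=\mathrm{Id}-\alpha Q$. Under rule (F), the definition of a nearest point gives
\[
2\alpha\,\big(h(x)-h(x+d)\big)\ge\chi\|d\|^2+\ip{d-e}{M(d-e)}-\ip{e}{Me},
\]
where $\chi=1$ for a convex set and $\chi=0$ otherwise. In a single iteration, $e$ may be much longer than $d$. As a sequence, however, $e$ is a delayed and damped copy of $d$. Its weighted $\ell_2$ norm is at most $\rho$ times that of $d$, for a damping factor $\rho$. The norm of $d-e$ then lies between $1-\rho$ and $1+\rho$ times that of $d$. So, after summation, every term on the right is controlled by the norm of $d$.

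\subsection{Convergence Properties}
Let $\chi_i=1$ if $\X_i$ is convex, and $\chi_i=0$ otherwise. Put $\Lambda=16\,w(0)\max_r\theta_r$ and $\eta_1=0$. Put $\eta_2=0$ under rule (F), and $\eta_2=\Lambda\sup_t\alpha_2^{(t)}$ under rule (E).

\begin{proposition}\label{prop}
Suppose that $0<\underline\alpha\le\alpha_i^{(t)}\le\overline\alpha<\infty$, and that constants $\delta_i\le1$ and $\rho_i\in[0,1]$ satisfy
\begin{equation}\label{eq:hyp}
\alpha_i^{(t)}L_i^{(t)}\le1-\delta_i\quad(t\ge0),\qquad
\mu_i^{(t)}\le\rho_i\sqrt{\alpha_i^{(t)}/\alpha_i^{(t-1)}}\quad(t\ge1).
\end{equation}
If
\begin{equation}\label{eq:kappa}
\kappa:=\min_{i=1,2}\ \min_{\pm}\big\{\chi_i+\delta_i(1\pm\rho_i)^2-\rho_i^2-2\eta_i\rho_i\big\}>0,
\end{equation}
then
\[
\sum_{t=1}^\infty\res(\bm Z^{(t)})^2\le\Gamma^2,\qquad
\Gamma=\Big(\frac4{\underline\alpha}+2\Lambda+\sqrt{2\J_0}\Big)\sqrt{\frac{2\overline\alpha(\J_0-\J^\star)}{\kappa}}.
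\]
In particular, $\min_{0\le t'\le t}\res(\bm Z^{(t'+1)})\le\Gamma/\sqrt{t+1}$ for every $t\ge0$.
\end{proposition}

Appendix \ref{app:model} checks two elementary facts about $Q_i^{(t)}$, and Appendix \ref{app:proof} gives the proof. Since the tails of the series tend to zero, the minimum is even $o(1/\sqrt t)$.

\begin{remark}[Relation to the printed hypotheses]
Condition \eqref{eq:printed} gives $L_i^{(t-1)}/L_i^{(t)}\le(c_{2i-1}/c_{2i})\,\alpha_i^{(t)}/\alpha_i^{(t-1)}$. Hence it implies \eqref{eq:hyp} with
\[
\delta_i=1-1/c_{2i},\qquad\rho_i=\tau_i\,c_{2i-1}/c_{2i}.
\]
Moreover, \eqref{eq:kappa} forces $\rho_i<1$, because $\kappa\le1+(1-\rho_i)^2-\rho_i^2=2(1-\rho_i)$. Thus \eqref{eq:kappa} is the only added hypothesis. It specializes as follows.
\begin{enumerate}
\item For a convex block under (F), it reads $1-\delta_i<2/(1+\rho_i)$. With the recommended steps $\alpha_i^{(t)}=1/L_i^{(t)}$ and $c_1=\dots=c_4=1$, the NN version is therefore covered for {\it all} $\tau_1,\tau_2<1$. This is the range known for convex blocks \cite[Remark 2.2]{XY17}.
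\item For a nonconvex block under (F), it reads $\delta_2>0$ and $\rho_2<\sqrt{\delta_2}/(1+\sqrt{\delta_2})$. The step $1/(2L_2^{(t)})$ permits $\rho_2<\sqrt2-1$. For comparison, \cite[Eq.~(1.9)]{XY17}, which applies to general smooth objectives, permits $\rho_2<1/6$.
\item Under either rule, it holds for all sufficiently small $\tau_1,\tau_2>0$ if $c_2>1/2$ and either $c_4>1/2$ (NN) or $c_4>1$ (LR).
\end{enumerate}
\end{remark}

\begin{remark}[The full step in the LR version]
Suppose that $\alpha_2^{(t)}L_2^{(t)}\le1$, and that all entries of $\bm C^\top\bm C$ stay at least $m>0$ along the iterates. Then Proposition \ref{prop} holds with $\delta_2=m\underline\alpha$. The reason is that only the curvature along the simplex matters, an observation used in \cite{WWM}.

In detail, $\bm A=\bm C^\top\bm C-m\bm1\bm1^\top$ is symmetric and entrywise nonnegative. Its largest eigenvalue $\lambda$ therefore has a unit eigenvector $\bm v\ge\bm0$, and $\sigma_{\max}^2(\bm C)\ge\lambda+m(\bm1^\top\bm v)^2\ge\lambda+m$. If $\bm1^\top\bm V=\bm0$, then $\|\bm C\bm V\|^2=\ip{\bm V}{\bm A\bm V}\le\lambda\|\bm V\|^2$, so $\ip{\bm V}{M\bm V}\ge m\underline\alpha\|\bm V\|^2$. Step 1 of the proof needs this lower bound only for $\bm V=d-e$, whose columns sum to zero. Step 2 needs only $\alpha_2^{(t)}L_2^{(t)}\le2$.
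\end{remark}

\section{Counterexamples}
Each example below satisfies all hypotheses of the Printed Claim. The first refutes its constant. The others are periodic orbits of nonstationary points, so they refute the rate with any constant.

\subsection{The Constant, the Step Size, and the Extrapolation}
Take $I=J=K=R=1$, $\widetilde L=1$, $\theta_1=0$, $Y=3$, and $C^{(0)}=5$. Then $S=1$, $L_1=1$, and $\res=|C-3|$ for $C>0$. In each run below, $C$ stays in $[1,5]$. We may therefore take $\alpha_2=1/25$, $c_3=25$, $c_4=1$, and $\mu_2=\tau_2=\bar\mu_2=0$.
\begin{enumerate}
\item Let $\alpha_1=1/25$, $c_1=c_2=25$, and $\mu_1=\tau_1=\bar\mu_1=0$. Then $\res(\bm Z^{(t)})=2(24/25)^t$. At $t=1$, the claim asserts $2(24/25)^2\le(26/25)\sqrt{8/25}$. The left side exceeds $1.8$ and the right side is below $0.6$.
\item Let $\alpha_1=2$, $c_1=c_2=1/2$, and $\mu_1=0$. Then $C$ runs through $5,1,5,1,\dots$
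\item Let $\alpha_1=1/2$, $c_1=200$, $c_2=2$, and $\tau_1=1/2$. Condition \eqref{eq:printed} allows $\mu_1^{(t)}=5$ for odd $t$ and $\mu_1^{(t)}=0$ for even $t$. Then $C$ runs through $5,4,1,2,5,\dots$
\end{enumerate}

\subsection{The Rank Constraint}
The LR version can cycle with the recommended steps, $c_1=\dots=c_4=1$, no TV term, $\mu_1=0$, and $\tau_2=0.95$.

\subsubsection{Setting}
Take $K=L=1$, $R=I=2$, and $J=n$ with $n$ large. Write $\bm S_{1},\bm S_2=\frac12\bm1\bm1^\top\pm\bm X$. Two rank-one matrices whose sum has rank one share their row space or their column space. Hence $\bm X$ is feasible exactly when its entries lie in $[-\frac12,\frac12]$ and it has equal columns or equal rows. Define the orthonormal $2\times n$ matrices
\[
\bm P=\frac1{\sqrt{2n}}\begin{bmatrix}1&\cdots&1\\-1&\cdots&-1\end{bmatrix},\qquad
\bm B=\frac12\begin{bmatrix}1&-1&0&\cdots&0\\1&-1&0&\cdots&0\end{bmatrix}.
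\]
Let the image be $\sqrt8\,\bm1\bm1^\top+\gamma\bm B$, and let $\bm C=(\sqrt8+z,\sqrt8-z)$. The value $\J^\star$ is attained, by fitting the positive part of the image.

For $\bm X$ in the span of $\bm P$ and $\bm B$, the fitting error is $2z\bm X-\gamma\bm B$. The eigenvalues of $\bm S\bm S^\top$ are $n$ and $2\|\bm X\|^2\le n$, so $L_1=n$. Also $L_2=16+2z^2$. While $|z|<\sqrt8$, iteration \eqref{eq:alg} becomes
\begin{equation}\label{eq:red}
z^+=z-\frac1n\ip{2z\bm X-\gamma\bm B}{\bm X},\qquad
\bm X^+\in{\sf Proj}\Big(\frac{16\check{\bm X}+\gamma z^+\bm B}{16+2(z^+)^2}\Big),
\end{equation}
where $\check{\bm X}$ is the extrapolated point. Write the argument of the projection as $u\bm P+v\bm B$, and suppose that $|u|\le\sqrt{n/2}$ and $v\ge1$. The nearest feasible matrix with equal columns is $u\bm P$, at squared distance $v^2$. The nearest one with equal rows is $\bm B$, at squared distance $u^2+(v-1)^2$. So
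\begin{equation}\label{eq:switch}
\bm X^+=u\bm P\ \text{ if }u^2>2v-1,\qquad \bm X^+=\bm B\ \text{ if }u^2<2v-1.
\end{equation}

\subsubsection{The Orbit}
We show that $\bm X$ can repeat the sequence
\[
90\bm P,\ 80\bm P,\ \bm B,\ -66\bm P,\ -90\bm P,\ -80\bm P,\ \bm B,\ 66\bm P.
\]
Along this sequence, the recursion for $z$ has the $4$-periodic solution
\[
z^{(0)}=\frac1{1-2\cdot90^2/n},\quad z^{(1)}=1,\quad z^{(2)}=1-\frac{2\cdot80^2}n,\quad z^{(3)}=\frac{z^{(0)}}{1-2\cdot66^2/n},
\]
provided that we set $\gamma=n(z^{(3)}-z^{(2)})+2z^{(2)}$. As $n\to\infty$, each $z^{(t)}$ tends to $1$, and $\gamma\to2(90^2+80^2+66^2+1)=37714$.

Take $\mu=0$ at $t=0$, which gives $u=80$ exactly. Take $\mu=4/5$ at $t=1$. At $t=2$ and $t=3$, choose $\mu$ so that $u=-66$ and $u=-90$ exactly. The limits as $n\to\infty$ are as follows.
\[
\begin{array}{c|c|c|c|c}
t&\check{\bm X}^{(t)}&\lim\mu&\lim u&\bm X^{(t+1)}\\\hline
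0&90\bm P&0&80&80\bm P\\
1&72\bm P&4/5&64&\bm B\\
2&(1+\mu)\bm B-80\mu\bm P&297/320&-66&-66\bm P\\
3&-66(1+\mu)\bm P-\mu\bm B&47/88&-90&-90\bm P
\end{array}
\]
The coefficient of $\bm B$ in $\check{\bm X}$ lies in $[-1,2]$. In each row, the limit of $2v-1$ therefore lies in $[4187,4193]\subset(64^2,66^2)$. For large $n$, \eqref{eq:switch} now gives the last column. The next four iterations are the same with $-\bm P$ in place of $\bm P$.

All four limits of $\mu$ are below $0.93$, and $L_2^{(t)}\to18$. So \eqref{eq:printed} holds with $\tau_2=0.95$ for large $n$. Finally, $\bm C$ is positive and changes in every iteration. Hence $\nabla_{\bm C}\J\ne\bm0$ and $\res>0$ at all eight points.

\subsection{The Exact TV Gradient}
Under rule (E), the NN version can cycle with $c_1=\dots=c_4=1$ and {\it any} prescribed $\tau_2>0$. So the admissible extrapolation must depend on the regularizer, as it does through $\eta_2$.

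\subsubsection{Setting}
Take $K=1$, $I=J=R=2$, $\widetilde L=4$, $q=1/2$, $\theta_1=\theta_2=\theta$, $\bm Y=\bm1^\top$, and $\bm C=(1,1)$. Consider
\[
\bm S_1,\bm S_2=\tfrac12\bm1\bm1^\top\pm a\begin{bmatrix}1&-1\\-1&1\end{bmatrix},
\]
which is feasible for $|a|\le1/2$. The fitting error vanishes, so $\bm C$ never moves. All spatial differences equal $\pm2a$. Hence $L_2=2+g(a)$, where $g(a)=4\theta(4a^2+\varepsilon)^{-3/4}$. If $y$ is the extrapolated value of $a$, the update is
\begin{equation}\label{eq:tv}
a^+=y-\frac{g(y)\,y}{2+g(a)},
\end{equation}
whenever this number lies in $[-\frac12,\frac12]$.

\subsubsection{The Orbit}
Fix $k>1$ with $2/(k-1)\le\tau_2k^{-3/4}$. Start at $a_0=1/4$, and choose $\theta=\theta(\varepsilon)$ so that $g(a_0)=2(k-1)$. An iteration with $\mu=0$ gives $a_1=a_0/k$.

Now put $a=a_1$ in \eqref{eq:tv}. The right side is $0$ at $y=0$. At $y=-\sqrt\varepsilon$, it tends to $+\infty$ as $\varepsilon\to0$, because $\theta$ and $g(a_1)$ have finite positive limits. For small $\varepsilon$, some $y\in(-a_1,0)$ therefore gives $a^+=a_0$. Since $g(a_0)\le g(a_1)\le k^{3/2}g(a_0)$, the corresponding weight satisfies
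\[
0<\mu=\frac{a_1-y}{a_0-a_1}\le\frac2{k-1}\le\tau_2k^{-3/4}\le\tau_2\sqrt{\frac{2+g(a_0)}{2+g(a_1)}}.
\]
This is \eqref{eq:printed}. Alternating the weights $0$ and $\mu$ gives the orbit $a_0,a_1,a_0,\dots$ Both points lie inside the feasible segment, and $\J$ has a nonzero derivative along that segment at both. Neither is stationary.

\section{Conclusion}
The $\mathcal O(1/\sqrt t)$ rate of GradPAPA follows from one completed square and the triangle inequality for sequences, for both low-rank constraints and with TV regularization. The guarantee printed in \cite{DFZ} needs a different constant and a restriction on the parameters. Condition \eqref{eq:kappa} is a sufficient restriction. The examples show that each kind of limit it imposes is needed, but we do not claim that all its thresholds are optimal. Inexact projections and the undamped Nesterov weights used in the experiments of \cite{DFZ} are not covered.

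\appendices

\section{The Quadratic Model}\label{app:model}
Fix $i$ and $t$, and omit them from the notation. We claim that, for every $v$,
\begin{gather}
h(x+v)\le h(x)+\ip{\nabla h(x)}{v}+\tfrac12\ip{v}{Qv},\label{eq:maj}\\
\|\zeta(v)\|\le\Lambda\|v\|,\qquad\text{where }\zeta(v):=\nabla h(x+v)-\nabla h(x)-Qv.\label{eq:rem}
\end{gather}
The first is the standard reweighted least squares bound, also used in \cite[Appendix A]{DFZ}.

The fitting term is quadratic in each block. It gives equality in \eqref{eq:maj} and contributes nothing to $\zeta$. In particular, $\zeta=0$ for $i=1$. For the TV term, we have $f'(u)=w(u)u$, and $f(u)$ is a concave function of $u^2$. Thus
\[
f(u+b)\le f(u)+\tfrac12w(u)\big((u+b)^2-u^2\big)=f(u)+f'(u)b+\tfrac12w(u)b^2.
\]
Summing over the spatial differences proves \eqref{eq:maj}. Next,
\[
|f''(u)|=w(u)\,\frac{|\varepsilon+(q-1)u^2|}{u^2+\varepsilon}\le w(u)\le w(0),
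\]
so $|f'(u+b)-f'(u)-w(u)b|\le2w(0)|b|$. There are two matrices $\bm H$, each with $\sigma_{\max}^2(\bm H)\le4$. This proves \eqref{eq:rem}.

\section{Proof of Proposition \ref{prop}}\label{app:proof}
Consider one update \eqref{eq:alg}, again without indices. Put $M=\mathrm{Id}-\alpha Q$, so that $\delta\,\mathrm{Id}\preceq M\preceq\mathrm{Id}$. Write $G=\nabla h(x)+Qe+\xi$, where $\xi=0$ under (F) and $\xi=\zeta(e)$ under (E). Then $\alpha\|\xi\|\le\eta\|e\|$. With $p=e-\alpha G$, the new iterate $x+d$ is a point of $\X$ nearest to $x+p$.

\smallskip\noindent
{\bf Step 1: The steps are square summable.}
Since $x\in\X$, we have $\|p-d\|^2\le\|p\|^2$. If $\X$ is convex, we also have $\ip{p-d}{d}\ge0$. In either case, $2\ip{p}{d}\ge(1+\chi)\|d\|^2$. Substituting $-\alpha\nabla h(x)=p-Me+\alpha\xi$ into \eqref{eq:maj} gives
\begin{align}
2\alpha\big(h(x)-h(x+d)\big)
&\ge\chi\|d\|^2+\ip{d}{Md}-2\ip{Me}{d}+2\alpha\ip{\xi}{d}\nonumber\\
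&=\chi\|d\|^2+\ip{d-e}{M(d-e)}-\ip{e}{Me}+2\alpha\ip{\xi}{d}\nonumber\\
&\ge\chi\|d\|^2+\delta\|d-e\|^2-\|e\|^2-2\eta\|e\|\|d\|.\label{eq:one}
\end{align}
Fix $T\ge0$. For a sequence $v_i$ in block $i$, define the norm $|v_i|$ by $|v_i|^2=\sum_{t=0}^T\|v_i^{(t)}\|^2/\alpha_i^{(t)}$. By \eqref{eq:hyp} and $e_i^{(0)}=0$,
\[
|e_i|\le\rho_i|d_i|,\qquad\text{and hence}\qquad(1-\rho_i)|d_i|\le|d_i-e_i|\le(1+\rho_i)|d_i|.
\]
Divide \eqref{eq:one} by $\alpha$, and sum over $t\le T$ and both blocks. The left side telescopes. On the right, apply these bounds, with the Cauchy--Schwarz inequality for the last term. This gives
\[
2\big(\J_0-\J(\bm Z^{(T+1)})\big)\ge\kappa\big(|d_1|^2+|d_2|^2\big).
\]
Write $\bm D^{(t)}=(d_1^{(t)},d_2^{(t)})$ and $\bm E^{(t)}=(e_1^{(t)},e_2^{(t)})$. As $T$ is arbitrary and $|e_i|\le|d_i|$, we obtain $\J(\bm Z^{(t)})\le\J_0$ for all $t$, and
\begin{equation}\label{eq:sum}
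\max\Big\{\sum_{t\ge0}\|\bm D^{(t)}\|^2,\ \sum_{t\ge0}\|\bm E^{(t)}\|^2\Big\}\le\frac{2\overline\alpha(\J_0-\J^\star)}{\kappa}.
\end{equation}

\smallskip\noindent
{\bf Step 2: The steps bound the residual.}
The nearest point property says that $2\ip{p-d}{x'-x-d}\le\|x'-x-d\|^2$ for all $x'\in\X$. So the vectors $\nu=(p-d)/\alpha$ of the two blocks form an element of $N(\bm Z^{(t+1)})$. Condition \eqref{eq:kappa} forces $\delta_i>-1$. Hence $L_i^{(t)}\le2/\underline\alpha$, and $M$ has operator norm at most $1$. By \eqref{eq:rem},
\[
\|\nabla h(x+d)+\nu\|=\Big\|\frac{M(e-d)}\alpha+\zeta(d)-\xi\Big\|
\le\Big(\frac1{\underline\alpha}+\Lambda\Big)\big(\|d\|+\|e\|\big).
\]
For $i=2$, the gradient $\nabla h(x+d)$ equals $\nabla_{\bm S}\J(\bm Z^{(t+1)})$. For $i=1$, we have
\[
\nabla_{\bm C}\J(\bm Z^{(t+1)})-\nabla h(x+d)
=(\bm C^{(t+1)}\bm S^{(t+1)}-\bm Y)(d_2^{(t)})^\top+\bm C^{(t+1)}d_2^{(t)}(\bm S^{(t)})^\top .
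\]
The norm of this difference is at most
\[
\Big(\sqrt{2\J_0}+\sqrt{L_1^{(t)}L_2^{(t)}}\Big)\|d_2^{(t)}\|\le\Big(\sqrt{2\J_0}+\frac2{\underline\alpha}\Big)\|d_2^{(t)}\|.
\]
Therefore
\[
\res(\bm Z^{(t+1)})\le\Big(\frac3{\underline\alpha}+\Lambda+\sqrt{2\J_0}\Big)\|\bm D^{(t)}\|+\Big(\frac1{\underline\alpha}+\Lambda\Big)\|\bm E^{(t)}\|.
\]
Taking $\ell_2$ norms over $t\ge0$ and using \eqref{eq:sum} gives $\sum_{t\ge1}\res(\bm Z^{(t)})^2\le\Gamma^2$. \hfill$\square$

\end{document}
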